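# PW-BSC: Balancing Linearly Many Control Variates with Positive, Unbiased Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning from imperfect demonstrations often relies on a few confidence scores and many unlabeled demonstrations. The balanced semi-conf (BSC) risk of PN-GAIL balances the two samples on two functions. This already makes some coefficients negative, and the clip that contains them gives up unbiasedness. We ask how many functions can be balanced if the risk must remain an exactly unbiased average of the $n$ labeled losses, with every weight within a factor $1\pm\epsilon$ of uniform. For functions with evenly spread leverage, the answer is of order $\epsilon^2n$, with no logarithmic loss. We attain this order with Positively Weighted BSC (PW-BSC), and prove that unbiased weights with the same mean-square deviation cannot exceed it, whatever their signs. With $N$ demonstrations in total, one weight vector estimates every risk of Sobolev smoothness $s$ in dimension $d$ with root-mean-square error $O(N^{-1/2}+n^{-1/2-s/d})$, for all $s>0$ at once. The second term is the optimal rate of randomized integration. To our knowledge, it was previously known on independent points only with signed weights.

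## 1 INTRODUCTION

Generative Adversarial Imitation Learning (Ho & Ermon, 2016) treats all demonstrations as optimal. When their quality is mixed, 2IWIL (Wu et al., 2019) and PN-GAIL (Liu et al., 2025) collect confidence scores for a random subset and train a classifier to predict the rest. The learned policy then depends on how well a risk can be estimated from few scores.

Both methods use control variates. They take a function that needs no score and add the difference between its unlabeled and labeled averages to the empirical risk. 2IWIL uses one such function. Liu et al. (2025) observe that this creates negative coefficients and propose BSC, which uses a second function to offset the first. As we explain in Section 4.1, negative coefficients remain, and BSC is trained with a clip.

More control variates would remove more variance, but appear to make this problem worse. We therefore ask: *how many control variates can an unbiased risk carry while its weights stay close to uniform, and what accuracy does this allow?* Our contributions are as follows.

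1. We construct unbiased probability weights in $[(1-\epsilon)/n,(1+\epsilon)/n]$ that track the oracle estimator with order $\epsilon^2n$ control variates. The weights depend on neither the scores nor the classifier.
2. We prove a matching limit for all unbiased linear rules, and bound the attainable error on a class of risks by its Kolmogorov widths.
3. We obtain optimal rates for every Sobolev smoothness. We also recover, from uniformly random labels, a guarantee of the form known for the Gram–Schmidt Walk design.

## 2 RELATED WORK

**Semi-supervised risk estimation** Unbiased risks that use unlabeled data appear in Sakai et al. (2017), Schmutz et al. (2023), Hirose et al. (2026) and prediction-powered inference (Angelopoulos et al., 2023). They subtract empirical terms. Truncating such risks, as in Kiryo et al. (2017), introduces bias. Zhang et al. (2019) study least-squares adjustment of semi-supervised means. In survey sampling, calibration weights can be restricted in range but are only asymptotically unbiased (Deville & Särndal, 1992). Exact unbiasedness is classical for regression with signed weights (Mickey, 1959) and for post-stratification (Fuller, 1966).

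**Quadrature on independent points** The optimal randomized rate for smoothness $s$ is $n^{-1/2-s/d}$, even with freely chosen points (Bakhvalov, 1959; Novak, 1988). Independent points attain it with signed weights (Krieg, 2019; for $s\le1$, also Leluc et al., 2025). Our successive corrections on fresh samples follow the multilevel idea used by Krieg. The least-squares rules of Migliorati & Nobile (2022) are positive with high probability when the sample size is at least quadratic in the number of functions. Hayakawa (2026) and Neumayer et al. (2026) study positive weights under a different criterion, the worst-case error over a function class. The latter obtain $(n/\log n)^{-s/d}$ on random points for $s>d/2$. These positivity results do not provide exact unbiasedness.

**Balanced designs** The Gram–Schmidt Walk design (Harshaw et al., 2024) bounds the variance by a ridge regression loss, but it must choose the sample. Smirnov & Vershynin (2025) balance two given samples by discarding points from both. Our repeated clipping is modeled on the truncation algorithm of Lyubarskii & Vershynin (2010), and our moment estimate adapts an argument of Buchholz (2001).

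## 3 PRELIMINARIES

**Confidence data and BSC** We observe $N$ independent state-action pairs from $p$, called the *pool*. The first $n$ carry confidence scores $r(x)\in[0,1]$. For a classifier $g$ and the logistic loss $\ell$, the risk is $\mathbb E_pf_g$, where
$$f_g=r\,\ell(g)+(1-r)\,\ell(-g).$$
Write $P_n$ and $P_{\rm u}$ for the labeled and unlabeled averages. The BSC risk is
$$P_nf_g+(P_{\rm u}-P_n)\big(\alpha\ell(g)+\beta\ell(-g)\big),\qquad\alpha=\beta=1-n/N.\tag{1}$$

**Notation** For a probability measure $P$, we write $Pf$, $\sigma(f)$ and $\|f\|$ for the mean, standard deviation and $L^2(P)$ norm of $f$. Distances between functions use this norm. For a random variable or vector, $\operatorname{rms}(Z)=(\mathbb E|Z|^2)^{1/2}$. A *linear rule* is an estimator $\widehat Pf=\sum_{i=1}^nw_if(X_i)$ whose weights may depend on the sample and on independent randomness, but not on $f$. It is *unbiased* if $\mathbb E\widehat Pf=Pf$ for every $f\in L^1(P)$.

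**Leverage and widths** Let $V\subset L^2(P)$ have an orthonormal basis $\varphi=(\varphi_1,\dots,\varphi_m)$. Its *leverage* is $\Lambda(V)=\sup_x|\varphi(x)|^2$. We have $\Lambda(V)\ge\dim V$, with equality for the indicators of equally likely cells and for trigonometric polynomials under the uniform measure. The *Kolmogorov widths* of a class $F$ are
$$d_m(F)=\inf_{\dim V\le m}\ \sup_{f\in F}\operatorname{dist}(f,V).$$

## 4 APPROACH

We first describe the obstacle, then state the guarantees of PW-BSC and analyze their optimality. All proofs are in Appendix B.

### 4.1 MOTIVATION

In Eq. (1), the two losses of a labeled point have coefficients $(r-\alpha)/n$ and $(1-r-\beta)/n$. At the label ratio $0.2$ used by Liu et al. (2025), these sum to $-0.6/n$. Every labeled point therefore has a negative coefficient, and a classifier that can isolate one such point drives the empirical risk to $-\infty$. Clipping the second term of Eq. (1) prevents this, but the clipped term need not have mean zero. Positive weights on the labeled losses would keep the risk nonnegative and convex in $g$.

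To see why many functions are hard to balance in this way, take the indicators of $m$ equally likely cells and let $n=\mu m$ with $\mu$ constant. About a fraction $e^{-\mu}$ of the cells contain no labeled point. Exact balance is thus unlikely to be feasible until $n$ reaches order $m\log m$. With linearly many functions, local failures are typical, and they must be handled without bias.

PW-BSC passes each failure on to a smaller space of functions, where failures are much rarer. Every correction is an odd function of a Gaussian vector, so clipping it creates no bias.

### 4.2 POSITIVELY WEIGHTED BSC

Fix $0<\epsilon<1$ and $\epsilon\le\tau\le1$, and set
$$L_k=\frac{c\,\epsilon^2n}{k^8\log_2(2/\tau)},\qquad c=10^{-11}.\tag{2}$$
Given subspaces $V_1,\dots,V_K$ with orthogonal projections $\Pi_k$, define
$$\mathcal E(f)=\sum_{k=1}^K2^{-k}\operatorname{dist}(f,V_k)+2^{-K}\sigma(f).$$
Our benchmark is the oracle estimator $P_nf-(P_n-P)\Pi_1f$. It knows the best control variate in $V_1$ and has variance $\operatorname{dist}(f,V_1)^2/n$ when $V_1$ contains the constants.

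**Theorem 4.1.** *Let $V_1,\dots,V_K\subset L^2(P)$ contain the constants and satisfy $\Lambda(V_k)\le L_k$. Let $X_1,\dots,X_n$ be independent draws from $P$. There is a linear rule such that*

*(i) $\sum_iw_i=1$ and $|nw_i-1|\le\epsilon$ for all $i$, on every sample;*

*(ii) the rule is unbiased;*

*(iii) for every $f\in L^2(P)$,*
$$\operatorname{rms}\Big(\widehat Pf-\big[P_nf-(P_n-P)\Pi_1f\big]\Big)\le\frac{\tau\,\mathcal E(f)}{\sqrt n}.\tag{3}$$

*The same holds if $P$ is uniform on a finite set and the sample is drawn without replacement.*

The budgets $L_k$ shrink polynomially while the coefficients in $\mathcal E$ shrink exponentially. Hence $\mathcal E(f)$ inherits any polynomial rate of approximation.

In imitation learning, $p$ is unknown. Applying Theorem 4.1 to the pool gives the following result, in which distances and standard deviations refer to $p$.

**Theorem 4.2.** *For $k\le K$, let $\phi_k$ be a known finite-dimensional feature map with $\operatorname{Cov}_p(\phi_k)\succeq I$ and $|\phi_k(x)-\phi_k(x')|^2\le L_k/3$ for all $x,x'$. Let $V_k$ be spanned by its coordinates and the constants. There are weights on the labeled points, computed without the scores or $p$, that satisfy (i), are unbiased for $p$, and obey*
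$$\operatorname{Var}(\widehat Pf)\le\frac{\sigma(f)^2}{N}+\left(\sqrt{\frac{N-n}{n(N-1)}}\operatorname{dist}(f,V_1)+\frac{\tau\,\mathcal E(f)}{\sqrt n}+\frac{\epsilon\,\sigma(f)}{\sqrt N}\right)^2\tag{4}$$
*for every $f\in L^2(p)$.*

We call $\widehat Pf_g$ the PW-BSC risk. It is unbiased for every $g$ and convex in $g$, and it always lies within a factor $1\pm\epsilon$ of the supervised risk.

### 4.3 THEORETICAL ANALYSIS

We next show that the order $\epsilon^2n$ cannot be improved. The following theorem allows any $\epsilon>0$, so the weights may be negative or unbounded.

**Theorem 4.3.** *Consider an unbiased linear rule on $n\ge2$ independent draws from $P$, with $\mathbb E\frac1n\sum_i(nw_i-1)^2\le\epsilon^2$. There is a subspace $V$ with $\dim V\le4(1+\epsilon^2n)$ such that*
$$\operatorname{rms}(\widehat Pf-Pf)\ge\frac{\operatorname{dist}(f,V)}{2\sqrt n}\qquad\text{for all }f\in L^2(P).$$
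*In particular, the largest error on a class $F$ is at least $d_{4(1+\epsilon^2n)}(F)/(2\sqrt n)$.*

Say that a rule *balances* a space if its error is less than $\|f\|/(2\sqrt n)$ for every nonzero $f$ in it. A space of dimension above $4(1+\epsilon^2n)$ contains a nonzero function orthogonal to $V$, so it cannot be balanced. Conversely, Theorem 4.1 with $\tau=1$, $K=2$ and $V_1=V_2$ balances any space that contains the constants and has leverage at most $2^{-8}c\epsilon^2n$. When leverage is comparable to dimension, the capacity is therefore of order $\epsilon^2n$.

For uneven leverage, it suffices to tilt the distribution from which the labeled points are drawn.

**Theorem 4.4.** *Let $P$ have finite support, let $F\subset L^2(P)$ be bounded, and take $\tau=1$. There is a density $\rho\ge1/2$ with respect to $P$ and a linear rule on $n$ independent draws from $\rho P$ that is unbiased for $P$, satisfies $|n\rho(X_i)w_i-1|\le\epsilon$, and obeys*
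$$\sup_{f\in F}\operatorname{rms}(\widehat Pf-Pf)\le\frac4{\sqrt n}\sum_{k\ge1}2^{-k}\,d_{L_k/(2k(k+1))}(F).$$

Suppose that signed unbiased rules, with $\epsilon$ bounded in Theorem 4.3, have error $O(n^{-1/2-s})$ on $F$. Then $d_m(F)=O(m^{-s})$, and Theorem 4.4 attains the same rate with positive weights. The constants do not depend on the size of the support. Once this tilt is allowed, negative weights of bounded mean square never improve a polynomial rate.

### 4.4 OVERALL ALGORITHM

The labeled points are split into groups of decreasing size. The first group supplies the plain average, and each later group cancels most of the sampling error of its predecessor. Rotating the points through all roles gives the final weights. Appendix A contains the pseudocode.

The construction takes one expectation over auxiliary randomness. Replacing it by $M$ draws preserves (i) and (ii) exactly and adds at most $\epsilon\sigma(f)/\sqrt M$ to Eq. (3). On a pool, the running time is then polynomial in $N$ and $M$ in real arithmetic.

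## 5 APPLICATIONS

We consider three questions: (1) What rate results for smooth risks? (2) How does reweighting compare with choosing the labeled points? (3) What follows for training? Our answers are theoretical, and we report no experiments.

### 5.1 SMOOTH RISKS

**Corollary 5.1.** *Let $p$ be an unknown distribution on the torus $\mathbb T^d$ with density in $[\kappa,1/\kappa]$, where $\kappa>0$ is known. There is one unbiased rule satisfying (i) such that, for every $s>0$ and $f\in H^s(\mathbb T^d)$,*
$$\operatorname{rms}(\widehat Pf-\mathbb E_pf)\le C_{s,d,\kappa,\epsilon}\big(N^{-1/2}+n^{-1/2-s/d}\big)\|f\|_{H^s}.$$
*If $p$ is known, the term $N^{-1/2}$ can be removed.*

Thus $n\asymp N^{d/(d+2s)}$ random scores give the error rate of a fully scored pool. The unit ball of $H^s$ has widths of order $m^{-s/d}$, so Theorem 4.3 gives a matching lower bound for the second term.

### 5.2 COMPARISON WITH DESIGNED LABELING

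**Corollary 5.2.** *In either setting of Theorem 4.1, let $h$ take values in the unit ball of a separable Hilbert space. There is an unbiased rule satisfying (i) such that, for every $f\in L^2(P)$,*
$$\operatorname{rms}(\widehat Pf-Pf)\le\inf_\xi\left\{\frac{1+\epsilon}{\sqrt n}\,\sigma\big(f-\langle\xi,h\rangle\big)+\frac{C\sqrt{\log_2(2/\epsilon)}}{\epsilon n}|\xi|\right\},$$
*where $C$ is an absolute constant.*

This has the ridge form of the Gram–Schmidt Walk guarantee, with no factor of $\log n$ or the dimension, although we do not choose the sample. The dependence on $\epsilon$ is worse: the squared penalty scales as $\epsilon^{-2}\log(2/\epsilon)$, against $\epsilon^{-1}$ for the design.

### 5.3 CLASSIFIER AND DISCRIMINATOR

Let $g_\theta=\langle\theta,\psi\rangle$ with bounded features $\psi$. Let $\widehat\theta$ and $\theta^*$ minimize the PW-BSC risk and the true risk, each with penalty $\frac\lambda2|\theta|^2$. Positive weights make the empirical objective $\lambda$-strongly convex, so $\lambda|\widehat\theta-\theta^*|$ is at most the norm of its gradient at $\theta^*$. By unbiasedness, that gradient has mean zero. Hence
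$$\mathbb E|\widehat\theta-\theta^*|^2\le\lambda^{-2}\sum_j\operatorname{Var}(\widehat Pf_j),\qquad f_j=\big(\operatorname{sigmoid}(g_{\theta^*})-r\big)\psi_j,$$
and Eq. (4) bounds each term.

The same weights estimate the demonstration term $\mathbb E_p[r\log(1-D)+(1-r)\log D]$ of the PN-GAIL objective. The estimate is unbiased for every fixed $D$ with integrable loss, and it is concave in the logit of $D$.

## 6 CONCLUSION

We showed that an exactly unbiased risk with weights within a factor $1\pm\epsilon$ of uniform can balance order $\epsilon^2n$ functions, and no more. This is enough for optimal integration rates at every smoothness. The constant and the exponent in Eq. (2) are not optimized, and they are far too conservative for the sample sizes used in PN-GAIL. Practical constants and deviation bounds that hold uniformly over nonconvex classifiers remain open.

# Appendices

## A ALGORITHM

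**Algorithm 1** PW-BSC weights

1. **Input:** $P$, independent draws $X_1,\dots,X_n$, and $V_1,\dots,V_K$. Set $V_k=\{0\}$ for $k>K$.
2. Fix disjoint groups in $\{1,\dots,n-1\}$ of sizes $m_l=\lceil n/(4l^2)\rceil$ for $l\le K+1$. Let $P^{(l)}$ be their empirical measures, and set $z_1\equiv1$.
3. **For** $l=1,\dots,K+1$:
   - For each $i$ in group $l$, draw $\gamma_i\sim N(0,1)$ and $X_i'\sim P$ independently. Put $Y_i=X_i$ if $\gamma_i>0$, and $Y_i=X_i'$ otherwise.
   - Form $\nu_l=\frac{\sqrt{2\pi}}{m_l}\sum_i\gamma_iz_l(Y_i)\delta_{Y_i}$.
   - Obtain $\Psi_l$ from $\nu_l$ by recursion (5), using $V_l,V_{l+1},\dots$ and the parameters in Appendix B.3. Set $z_{l+1}=-\Psi_l$.
4. Set $\overline P=\mathbb E\big[\sum_{l\le K+1}z_lP^{(l)}\mid X_1,\dots,X_n\big]$ and $\zeta=\overline P1-1$.
5. **Output** the average of $\overline P-\zeta\delta_{X_n}$ over the $n$ cyclic shifts of the sample.

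## B DERIVATIONS AND PROOFS

We use two standard facts (Boucheron et al., 2013). If $\gamma$ is a standard Gaussian vector and $F$ is $\lambda$-Lipschitz, then
$$\operatorname{Var}F(\gamma)\le\mathbb E|\nabla F(\gamma)|^2,\qquad\Pr\big(|F(\gamma)-\mathbb EF(\gamma)|\ge u\big)\le2e^{-u^2/(2\lambda^2)}.$$

### B.1 A DIMENSION-FREE SPECTRAL BOUND

With linearly many functions, the empirical Gram matrix can have large eigenvalues. The next lemma shows that any fixed function has little mass on their eigenvectors.

**Lemma B.1.** *Let $\varphi$ be an orthonormal system with $|\varphi|^2\le L$, and let $Y_1,\dots,Y_m$ be independent draws from $P$. Let $B$ be the spectral projection of $G=\big(\frac1m\langle\varphi(Y_i),\varphi(Y_j)\rangle\big)_{ij}$ onto $(9,\infty)$, and write $f_Y=(f(Y_i))_i$. For every integer $1\le q\le m/L$ and every $f\in L^2(P)$,*
$$\mathbb E|Bf_Y|^2\le4^{-q}m\|f\|^2.$$

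*Proof.* Expand $f_Y^\top G^qf_Y$ and group the index tuples by their pattern of equalities, which is a partition $\pi$ of $\{0,\dots,q\}$. A pattern with $|\pi|$ blocks occurs at most $m^{|\pi|}$ times. Each occurrence has expectation $m^{-q}T_\pi$, where
$$T_\pi=\mathbb E\Big[f(x_0)f(x_q)\prod_{i=1}^q\langle\varphi(x_{i-1}),\varphi(x_i)\rangle\Big].$$
Here the $x_i\sim P$ are equal within blocks and independent across blocks.

Set $F_q=f(x_q)$. For $i=q,\dots,1$, let $H_i$ be $\varphi(x_i)F_i$, integrated over $x_i$ if $i$ is the smallest element of its block. Then let $F_{i-1}=\langle\varphi(x_{i-1}),H_i\rangle$. A variable is integrated only after its last use, so $T_\pi=\mathbb E[f(x_0)F_0]$.

Each of these $2q$ steps multiplies the rms by at most $\sqrt L$. Two kinds of steps multiply it by at most $1$:

- If $i$ is the smallest element of its block, then $\operatorname{rms}(H_i)\le\operatorname{rms}(F_i)$ by Bessel's inequality.
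- If $i-1$ is the largest element of its block, then $x_{i-1}$ is independent of $H_i$, so $\operatorname{rms}(F_{i-1})=\operatorname{rms}(H_i)$.

There are $|\pi|-1$ steps of each kind. By Cauchy–Schwarz, $|T_\pi|\le L^{q+1-|\pi|}\|f\|^2$. Therefore
$$\frac1m\mathbb Ef_Y^\top G^qf_Y\le\|f\|^2\sum_\pi(L/m)^{q+1-|\pi|}\le\|f\|^2\prod_{i=1}^q(1+iL/m)\le2^q\|f\|^2.$$
The middle inequality holds because element $i$ either starts a block or joins one of at most $i$ earlier blocks. The claim follows from $B\preceq9^{-q}G^q$. $\square$

### B.2 REPLACING GAUSSIAN NOISE BY A BOUNDED DENSITY

**Lemma B.2.** *Let $m,t\ge1$ be integers, let $0<b\le a$, and let $z$ be a function with $|z|\le a$. Let $U_1,U_2,\dots$ be subspaces, all but finitely many equal to $\{0\}$, with*
$$\Lambda(U_j)\le\frac{b^2m}{720\,a^2t\,j^6}.$$
*Let $\nu=\frac1m\sum_{i=1}^m\gamma_iz(Y_i)\delta_{Y_i}$, where all $Y_i\sim P$ and $\gamma_i\sim N(0,1)$ are independent. There is a function $\Psi$, depending on $(Y,\gamma)$ and odd in $\gamma$, such that $|\Psi|\le b$ and, for every $f\in L^2(P)$,*
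$$\operatorname{rms}\big(\nu(\Pi_{U_1}f)-P(f\Psi)\big)\le\frac{3a}{\sqrt m}\sum_{j\ge1}2^{-tj}\operatorname{dist}(f,U_j).$$

*Proof.* For $y\in\mathbb R^m$, write $[y]=\frac1m\sum_iy_i\delta_{Y_i}$. For a finite signed measure $\mu$, let $\Pi_{U_j}\mu=\langle\varphi,\int\varphi\,d\mu\rangle$, where $\varphi$ is an orthonormal basis of $U_j$. Then $P(f\,\Pi_{U_j}\mu)=\mu(\Pi_{U_j}f)$. Let $G_j,B_j$ be the matrices of Lemma B.1 for $U_j$, and put $b_j=b/(j(j+1))$.

Starting from $y_1=(\gamma_iz(Y_i))_i$ and $o_1=0$, define
$$\begin{aligned}y_{j+1}&=B_jy_j,&\qquad\mu_j&=[y_j-y_{j+1}]+o_jP,\\u_j&=\Pi_{U_j}\mu_j,&o_{j+1}&=u_j-\operatorname{clip}_{[-b_j,b_j]}u_j.\end{aligned}\tag{5}$$
These quantities are odd in $\gamma$ and vanish for large $j$. Let $\Psi=\sum_j(u_j-o_{j+1})$, so that $|\Psi|\le\sum_jb_j=b$. With $e_j=f-\Pi_{U_j}f$, telescoping gives $\nu f-P(f\Psi)=\sum_j\mu_je_j$. Subtracting $\nu e_1$, we obtain
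$$\nu(\Pi_{U_1}f)-P(f\Psi)=-[y_2]e_1+\sum_{j\ge2}\big([y_j]e_j-[y_{j+1}]e_j+P(o_je_j)\big).\tag{6}$$
We claim that, for every fixed $e\in L^2(P)$ and $j\ge1$,
$$\max\big\{\operatorname{rms}([y_{j+1}]e),\ \operatorname{rms}(P(o_{j+1}e))\big\}\le4^{-tj}\frac{a\|e\|}{\sqrt m}.\tag{7}$$
Since $4^{-t(j-1)}\le2^{-tj}$ for $j\ge2$, Eqs. (6) and (7) prove the lemma. Eq. (7) is trivial if $U_j=\{0\}$, so assume otherwise.

*The first bound in (7).* Given $Y$, the vector $y_j$ is a linear function of $\gamma$ with operator norm at most $a$. Hence
$$\mathbb E([y_{j+1}]e)^2=m^{-2}\,\mathbb E\langle B_je_Y,y_j\rangle^2\le a^2m^{-2}\,\mathbb E|B_je_Y|^2.$$
Apply Lemma B.1 with $q=2tj\le m/\Lambda(U_j)$.

*The second bound in (7).* Fix $Y$. For $v$ in the range of $I-B_i$, we have $\|\Pi_{U_i}[v]\|^2=v^\top G_iv/m\le9|v|^2/m$. Pythagoras gives $\sum_i|y_i-y_{i+1}|^2\le|y_1|^2$. Projections and the map $u\mapsto u-\operatorname{clip}u$ are $1$-Lipschitz in $L^2(P)$. By induction, linearity of the $y_i$ and Cauchy–Schwarz,
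$$\|u_j(\gamma)-u_j(\gamma')\|\le\frac3{\sqrt m}\sum_{i\le j}\big|(y_i-y_{i+1})(\gamma-\gamma')\big|\le\lambda_j|\gamma-\gamma'|,\qquad\lambda_j=3a\sqrt{j/m}.$$
Since $u_j\in U_j$, each value $u_j(x)$ is an odd, $\lambda_j\sqrt{\Lambda(U_j)}$-Lipschitz function of $\gamma$. Gaussian concentration and $b_j\ge b/(2j^2)$ give
$$\Pr\big(|u_j(x)|\ge b_j\mid Y\big)\le2e^{-10tj}.$$

Let $F(\gamma)=P(o_{j+1}e)$, which is odd and Lipschitz. Moving from $\gamma$ to $\gamma'$ changes $o_{j+1}(x)$ only where
$$|u_j(\gamma)(x)|\ge b_j-\lambda_j\sqrt{\Lambda(U_j)}\,|\gamma-\gamma'|.$$
Apply Cauchy–Schwarz on this set and let $\gamma'\to\gamma$. This gives $|\nabla F|^2\le\lambda_j^2\,P\big(e^2\,\mathbf 1\{|u_j|\ge b_j\}\big)$ almost everywhere. The Gaussian variance inequality now yields
$$\mathbb E[F^2\mid Y]\le18j\,e^{-10tj}\,\frac{a^2\|e\|^2}m\le16^{-tj}\,\frac{a^2\|e\|^2}m.\qquad\square$$

### B.3 PROOF OF THEOREM 4.1

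We analyze Algorithm 1. With $V_k=\{0\}$ for $k>K$, write
$$\Delta_k=\operatorname{dist}(f,V_k),\qquad\mathcal S(f)=\sum_{k\ge1}2^{-k}\Delta_k.$$
Since $1\le\Lambda(V_K)\le L_K$, we have $n\ge10^{11}K^8$. The groups need at most $0.42n+K+1\le n-1$ points, so they exist.

**Step 1: The corrections.** Set
$$a_1=1,\qquad a_l=\epsilon\,8^{-l-1}\quad(l\ge2),\qquad t=\lceil\log_2(144/\tau)\rceil.$$
Then $8\le t\le9\log_2(2/\tau)$. In round $l$, condition on all earlier rounds. This fixes $z_l$, and inductively $|z_l|\le a_l$. The points $Y_i$ of this round are independent draws from $P$, independent of the $\gamma_i$.

Apply Lemma B.2 with $z=\sqrt{2\pi}z_l$, $a=3a_l$, $b=a_{l+1}$ and $U_j=V_{l+j-1}$. Its hypothesis holds because $\epsilon/1536\le b/a\le1$ and
$$\frac{b^2m_l}{720a^2tj^6}\ge\frac{\epsilon^2n}{1536^2\cdot720\cdot36\cdot l^2j^6\log_2(2/\tau)}\ge L_{l+j-1}.$$
Thus $|z_{l+1}|\le a_{l+1}$, and $\mathbb Ez_{l+1}(x)=0$ for every $x$ by oddness. Since $z_l$ is independent of group $l$, the rule $\overline P$ is unbiased.

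**Step 2: The error.** For any integrable $v$,
$$\mathbb E[\gamma_iv(Y_i)\mid X_i]=\frac{v(X_i)-Pv}{\sqrt{2\pi}}.$$
Given the sample and the earlier rounds, $\nu_lf$ therefore has mean $(P^{(l)}-P)(z_lf)$. As $z_{l+1}=-\Psi_l$ and $\Psi_{K+1}=0$,
$$\overline Pf-Pf=\sum_{l=1}^{K+1}\mathbb E\big[\nu_lf-P(f\Psi_l)\mid X_1,\dots,X_n\big].$$
Write $\nu_lf-P(f\Psi_l)=\nu_l(f-\Pi_lf)+R_l$. Lemma B.2 and $m_l^{-1/2}\le2l/\sqrt n$ give
$$\operatorname{rms}(R_l)\le\frac{18\,l\,a_l}{\sqrt n}\sum_{k\ge l}2^{-t(k-l+1)}\Delta_k,\qquad\operatorname{rms}\big(\nu_l(f-\Pi_lf)\big)\le\frac{6\,l\,a_l}{\sqrt n}\Delta_l.$$
In particular, $\operatorname{rms}(R_1)\le36\cdot2^{-t}\mathcal S(f)/\sqrt n\le\tau\mathcal S(f)/(4\sqrt n)$. The rounds $l\ge2$ contribute at most
$$\sum_{l\ge2}\frac{8\,l\,a_l}{\sqrt n}\sum_{k\ge l}2^{l-k}\Delta_k\le\frac{\epsilon\,\mathcal S(f)}{\sqrt n}\sum_{l\ge2}l\,4^{-l}\le\frac{\tau\,\mathcal S(f)}{4\sqrt n}.$$
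Conditional expectation does not increase the rms, so
$$\operatorname{rms}\Big(\overline Pf-Pf-(P^{(1)}-P)(f-\Pi_1f)\Big)\le\frac{\tau\,\mathcal S(f)}{2\sqrt n}.\tag{8}$$

**Step 3: Normalization.** This is the first use of the assumption that $V_1,\dots,V_K$ contain the constants. The excess mass $\zeta$ has mean zero, is independent of $X_n$, and satisfies $|\zeta|\le\sum_{l\ge2}a_l$. Eq. (8) with $f=1$ gives $\operatorname{rms}(\zeta)\le\tau2^{-K}/(2\sqrt n)$. Hence
$$\operatorname{rms}\big(\zeta f(X_n)\big)\le\frac{\tau\,2^{-K}\|f\|}{2\sqrt n}\le\frac{\tau\,\mathcal S(f)}{2\sqrt n}.$$
The rule $\overline P-\zeta\delta_{X_n}$ thus has total mass one, is unbiased, and satisfies Eq. (8) with the right side doubled.

**Step 4: Cyclic shifts.** Every shifted sample has the same law. Averaging over shifts therefore preserves unbiasedness and the error bound, and it replaces $P^{(1)}$ by $P_n$. Each point belongs to group $l$ in exactly $m_l$ shifts and is last in exactly one. Consequently
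$$|nw_i-1|\le2\sum_{l\ge2}a_l\le\epsilon.$$
Both sides of Eq. (3) are unchanged when a constant is added to $f$, and $\mathcal S(f)=\mathcal E(f)$ when $Pf=0$. This proves (i)–(iii).

**Step 5: Sampling without replacement.** Let $S$ be a uniform $n$-subset of the finite set. Draw $n$ independent uniform elements of the finite set, and send their distinct values into $S$ by a uniformly random injection. The resulting sequence lies in $S$ and is, unconditionally, an independent sample from $P$. This remains true after applying any power of a cyclic permutation of $S$.

Average the rule above over these $n$ powers. Each position in the sequence visits each element of $S$ exactly once. The empirical measures therefore average to that of $S$, and the weights satisfy (i). Properties (ii) and (iii) follow by linearity and the triangle inequality. $\square$

**Finitely many auxiliary draws.** Replace the expectation defining $\overline P$ by the average of $M$ conditionally independent draws, and compute $\zeta$ from that average. The proofs of (i) and (ii) are unchanged. The change in $\overline Pf$ has rms at most $M^{-1/2}\|f\|\sum_{l\ge2}a_l$, and so does the change in $\zeta f(X_n)$. Centering $f$ gives the bound in Section 4.4.

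### B.4 PROOF OF THEOREM 4.2

Shuffle the pool and let $P_N$ be the uniform measure on its indices. Given the shuffled pool, the labeled indices form a uniform $n$-subset. A subscript $N$ refers to $L^2(P_N)$.

Fix $k$. Let $\Sigma$ and $\widehat\Sigma$ be the covariances of $\phi_k$ under $p$ and $P_N$, and let $B$ be the spectral projection of $\widehat\Sigma$ onto $[0,1/2)$. Let $W_k$ be spanned by the constants and the functions $\langle\xi,\phi_k-P_N\phi_k\rangle$ with $B\xi=0$. The hypotheses imply $1\le\operatorname{tr}\Sigma\le L_k/3$, so
$$\Lambda_N(W_k)\le1+2L_k/3\le L_k.$$
We use the weights of Theorem 4.1 for $P_N$ and $W_1,\dots,W_K$. They satisfy (i) and $\mathbb E[\widehat Pf\mid\text{pool}]=P_Nf$, so they are unbiased for $p$.

Put $\chi=\phi_k-\mathbb E_p\phi_k$, so that $|\chi|^2\le L_k/3$ and
$$\widehat\Sigma-\Sigma=(P_N\chi\chi^\top-\Sigma)-(P_N\chi)(P_N\chi)^\top.$$
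Applied to a fixed vector $\xi$, each of these two terms has mean square at most $L_k\,\xi^\top\Sigma\xi/(3N)$. Since $B$ commutes with $\widehat\Sigma$,
$$|B\xi|\le\tfrac12|B\Sigma^{-1}\xi|+|(\Sigma-\widehat\Sigma)\Sigma^{-1}\xi|.$$
Let $A=\sup_{|\xi|\le1}\operatorname{rms}(B\xi)$. Using $\Sigma\succeq I$, we get $A\le A/2+2\sqrt{L_k/(3N)}$, and hence $A\le4\sqrt{L_k/(3N)}$.

Write $\Pi_kf=\mathbb E_pf+\langle\xi,\chi\rangle$. Then $|\xi|\le\sigma(f)$ and $\operatorname{dist}_N(\Pi_kf,W_k)^2\le|B\xi|^2/2$. By the triangle inequality,
$$\operatorname{rms}\big(\operatorname{dist}_N(f,W_k)\big)\le\operatorname{dist}(f,V_k)+2\sqrt{L_1/N}\,\sigma(f).\tag{9}$$

Given the pool, the oracle estimator has variance $\frac{N-n}{n(N-1)}\operatorname{dist}_N(f,W_1)^2$. Combine this with Eqs. (3) and (9) and with $\operatorname{rms}(\sigma_N(f))\le\sigma(f)$. The last term of Eq. (9) contributes at most $4\sqrt{L_1/(nN)}\,\sigma(f)\le\epsilon\sigma(f)/\sqrt N$ in total. Thus $\operatorname{rms}(\widehat Pf-P_Nf)$ is at most the bracket in Eq. (4), and the law of total variance completes the proof. $\square$

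### B.5 PROOF OF THEOREM 4.3

We use the Hájek projection. After a uniformly random relabeling, the pairs $(X_i,w_i)$ are exchangeable. Put $W=nw_1$. Then $\mathbb E(W-1)^2\le\epsilon^2$, and unbiasedness gives $\mathbb E[W\mid X_1]=1$. Define
$$\omega(x,y)=\mathbb E[W\mid X_1=x,X_2=y]-1.$$
The variables $\omega(X_1,X_j)$, $j\ge2$, are centered and orthogonal, and each has inner product $\|\omega\|^2$ with $W-1$. Bessel's inequality gives $(n-1)\|\omega\|^2\le\epsilon^2$.

For $f\in L^2(P)$, exchangeability yields
$$n\big(\mathbb E[\widehat Pf\mid X_2=y]-Pf\big)=f(y)-Qf(y),\qquad Qf(y)=\int\big(1-(n-1)\omega(x,y)\big)f(x)\,dP(x).$$
The Hilbert–Schmidt norm of $Q$ satisfies $\|Q\|_{\rm HS}^2=1+(n-1)^2\|\omega\|^2\le1+\epsilon^2n$. By independence of the $X_i$,
$$\operatorname{Var}(\widehat Pf)\ge\sum_i\operatorname{Var}\big(\mathbb E[\widehat Pf\mid X_i]\big)=\frac{\|f-Qf\|^2}n.$$

Let $V$ be the spectral subspace of $(I-Q)^*(I-Q)$ for $[0,1/4]$. Then $\|f-Qf\|\ge\frac12\operatorname{dist}(f,V)$ for all $f$. Every unit vector $v\in V$ has $\|Qv\|\ge1/2$, so $\dim V\le4\|Q\|_{\rm HS}^2$. $\square$

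### B.6 PROOF OF THEOREM 4.4

We use a change of density in the manner of Lewis (1978). Choose $V_k$ of dimension at most $L_k/(2k(k+1))$ attaining the corresponding width. This is possible by compactness, since $L^2(P)$ is finite-dimensional. For each of the finitely many nonzero $V_k$, let $\varphi^{(k)}$ be a basis. Minimize
$$\sum_kL_k^{-1}\log\det P\big(\varphi^{(k)}\varphi^{(k)\top}/\rho\big)$$
over the compact set of densities $\rho\ge1/2$.

The derivative with respect to $\rho(x)$ is $-P(\{x\})J(x)$, where $J=\sum_kJ_k/L_k$ and $J_k$ is the sum of squares of an orthonormal basis of $V_k/\rho$ in $L^2(\rho P)$. At a minimizer, $J$ attains its maximum wherever $\rho>1/2$. Therefore
$$\tfrac12\max J=P\big((\rho-\tfrac12)J\big)\le P(\rho J)=\sum_k\frac{\dim V_k}{L_k}\le\tfrac12.$$
Hence $V_k/\rho$ has leverage at most $L_k$ under $\rho P$.

Apply Steps 1 and 2 of Appendix B.3 to $\rho P$, the spaces $V_k/\rho$ and the function $f/\rho$. Then average over cyclic shifts without normalizing. If all $V_k$ are zero, use the plain average of $f/\rho$ instead. The resulting rule is unbiased for $Pf$ and has weights in the stated range. Since $\rho\ge1/2$, the distance from $f/\rho$ to $V_k/\rho$ in $L^2(\rho P)$ is at most $\sqrt2\operatorname{dist}(f,V_k)$. By Eq. (8), the error is at most
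$$\sqrt{\frac2n}\Big(\operatorname{dist}(f,V_1)+\frac12\sum_k2^{-k}\operatorname{dist}(f,V_k)\Big)\le\frac4{\sqrt n}\sum_k2^{-k}\operatorname{dist}(f,V_k).\qquad\square$$

### B.7 PROOFS OF THE COROLLARIES

*Proof of Corollary 5.1.* Take $\tau=1$ and $D_k=\lfloor\kappa L_k/24\rfloor$. Let $K$ be the last index with $D_K\ge1$. If there is none, then $n$ is bounded and uniform weights suffice. Let $\phi_k$ list the orthonormal sines and cosines of the $D_k$ lowest nonzero frequency pairs, multiplied by $\kappa^{-1/2}$. Then $|\phi_k|^2=2D_k/\kappa\le L_k/12$, and the lower bound on the density gives $\operatorname{Cov}_p(\phi_k)\succeq I$.

Fourier truncation and the upper bound on the density give
$$\operatorname{dist}(f,V_k)\le C(k^8/n)^{s/d}\|f\|_{H^s}.$$
The series $\sum_k2^{-k}k^{8s/d}$ converges, and $K\asymp n^{1/8}$. Hence $\mathcal E(f)\le C'n^{-s/d}\|f\|_{H^s}$, and Theorem 4.2 applies. If $p$ is known, apply Theorem 4.1 instead, using $\Lambda(V_k)\le1+L_k/3\le L_k$. $\square$

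*Proof of Corollary 5.2.* Take $\tau=\epsilon$. If $L_1<2$, uniform weights satisfy the bound. Otherwise let $K$ be the last index with $L_K\ge2$. Let $V_k$ be spanned by the constants and the functions $\langle v,h-Ph\rangle$, where $v$ ranges over the eigenvectors of $\operatorname{Cov}_P(h)$ with eigenvalue at least $8/L_k$. Since $|h-Ph|\le2$, we have $\Lambda(V_k)\le1+L_k/2\le L_k$. For every $\xi$,
$$\operatorname{dist}(f,V_k)\le\sigma\big(f-\langle\xi,h\rangle\big)+\sqrt{8/L_k}\,|\xi|.$$
Because $L_{K+1}<2$, the right side with $k=K+1$ also bounds $\sigma(f)$. In both sampling models, the oracle error is at most $\operatorname{dist}(f,V_1)/\sqrt n$. Substituting into Eq. (3) and using $\sum_k2^{-k}k^4<\infty$ proves the claim. $\square$
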